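# Universal Imitation without Bounded Odds

Claude

*Autonomous unpublished manuscript*

A universal imitator learns from action slots that the world fills and is judged on slots that it must fill itself. Ortega proved that a Solomonoff mixture has finite cumulative divergence from the world's counterfactual actions when the gate assigning these slots has uniformly bounded odds. We replace this hypothesis by a necessary and sufficient one, called *immunity*, and construct a single agent whose cumulative divergence is almost surely finite in every computable world under every immune gate. Immune gates include those that assign whole episodes of arbitrary length, some whose demonstration probability tends to zero, and some that use no randomness. The Solomonoff mixture can make infinitely many mistakes under such gates. When the odds are bounded by $r$, our agent retains the original expected bound up to an additive term of order $r\log r$. This term does not depend on the world and is asymptotically optimal.

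Keywords: Solomonoff induction, universal imitation, causal interventions, immune sets.

## 1. Introduction

How much supervision does imitation require? In the model of Ortega [12], a gate decides at each action slot whether the world *reveals* an action or *demands* one from the agent. The agent updates a universal mixture on the world's outputs and samples its actions from that mixture. Let $\rho_i$ be the conditional probability that slot $i$ is demanded, and let $L_\mu$ be the total Kullback–Leibler divergence from the world $\mu$ on demanded slots. The main guarantee of that paper, Theorem 3, is

$$\frac{\rho_i}{1-\rho_i}\le r\ \text{ for all } i \qquad\Longrightarrow\qquad \mathbb E[L_\mu]\le r\,C_\mu, \tag{1}$$

where $C_\mu$ is the negative logarithm of the prior weight of $\mu$.

The hypothesis asks for a teacher who, at every moment, has a fixed minimum chance of taking over. It excludes a teacher who gradually withdraws. It also excludes the ordinary arrangement in which some tasks are demonstrated from start to finish and the others are left to the learner. There the agent knows that it is on its own, a situation listed in [12] among the ways transfer can fail.

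This paper determines exactly which gates permit universal imitation. The answer is simplest for gates that do not read the transcript: *imitation is possible if and only if no randomized algorithm can, with positive probability, list infinitely many slots that are all demanded.*

**The obstacle.** Bounded odds allow demanded and revealed slots to be compared one at a time, and without them no such comparison is available. Moreover, the agent's errors enter the transcript. They tell the world who is acting, so later disagreements between hypotheses may concentrate on slots where no evidence arrives. We therefore make the agent settle on one hypothesis and analyze the interaction as though that hypothesis had written the entire transcript. In that comparison the transcript does not depend on the gate.

**Contributions.**

- **An exact condition.** Some agent has almost surely finite divergence in every computable world, along both its own and the demonstrator's trajectories, if and only if the gate is immune (Theorem 6). For gates that do not read the transcript, the agent's own trajectories alone give the same characterization (Theorem 9).
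- **One agent for all such gates.** Our agent is not told the gate's rule, and it succeeds whenever any agent does. The unmodified mixture lacks this property (Proposition 1).
- **The bounded-odds guarantee is retained.** The same agent satisfies $\mathbb E[L_\mu]\le r\,(C_\mu+(1+o(1))\log r)$ as $r\to\infty$, uniformly in $\mu$. With the weights of [12], it can be tuned to satisfy (1) itself on any prescribed bounded range of $r$.
- **Sharpness.** The coefficient of $r\log r$ cannot be lowered. For general immune gates, no agent can improve almost sure finiteness to finite expectation (Proposition 11).

## 2. Setup and the Universal Prior

We work with tokens and assume that their boundaries can be read from the symbol stream.

**Worlds.** Let $\mathcal X$ and $\mathcal A$ be decidable sets of strings, each containing two tokens called $0$ and $1$. A *transcript* is a sequence $x_1a_1x_2a_2\cdots$. Here $a_i\in\mathcal A$ fills the $i$-th action slot, and the *context* $x_i\in\mathcal X$ is the world-written material before it. A *world* $\nu$ assigns to every finite transcript a probability distribution for the next token, computably to any precision. We write

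$$\nu_i:=\nu(\,\cdot\mid x_1a_1\cdots a_{i-1}x_i)$$

for its distribution at slot $i$. Worlds may be stochastic and may react to the whole past. Like the generators of [12], they read the written symbols and not the gate bits.

**The prior.** Let $(\nu_p)_{p\ge1}$ list all worlds, and fix weights $w(p)>0$ with $\sum_p w(p)\le1$. For example, one can keep the weights that a universal prior gives them. We identify the true world $\mu$ with one of its indices and put $C_\mu:=-\log w(\mu)$. Logarithms are natural.

**Distances.** Besides $D_{\rm KL}$ and total variation, we use the squared Hellinger distance

$$d(P,Q):=1-\sum_y\sqrt{P(y)Q(y)}=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\in[0,1].$$

It is convex in each argument and satisfies the standard inequalities

$$d(P,R)\le2d(P,Q)+2d(Q,R),\qquad \mathrm{TV}(P,Q)^2\le2d(P,Q)\le D_{\rm KL}(P\|Q). \tag{2}$$

If $Q\ge\lambda P$ with $\lambda\in(0,1]$, then bounding $D_{\rm KL}$ by the $\chi^2$-divergence gives

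$$D_{\rm KL}(P\|Q)\le\sum_{Q>0}\big(\sqrt P-\sqrt Q\big)^2\big(1+\sqrt{P/Q}\big)^2\le\frac8\lambda\,d(P,Q). \tag{3}$$

The distance between two computable probability distributions is computable, since their tails can be bounded effectively.

**Martingale facts.** We use three classical results [17]. A nonnegative supermartingale is almost surely bounded. Almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities given the past have infinite sum (conditional Borel–Cantelli). The conditional probability of an event given the first $n$ coordinates of a sequence converges almost surely to its indicator, provided the sequence determines the event (Lévy's zero–one law).

## 3. Interaction Systems

**Definition 1 (Gate, agent, live run).** The *history* at slot $i$ is

$$h_i:=(x_1,\gamma_1,a_1,\ldots,x_{i-1},\gamma_{i-1},a_{i-1},x_i).$$

A *gate* assigns a number $\rho_i\in[0,1]$ to every history $h_i$. An *agent* $\pi$ assigns to it a distribution $\pi_i$ on $\mathcal A$. In round $i$ of the *live run*, the world $\mu$ writes $x_i$, and the gate draws $\gamma_i\sim\mathrm{Bernoulli}(\rho_i)$. If $\gamma_i=0$, the slot is *revealed* and $a_i\sim\mu_i$. If $\gamma_i=1$, it is *demanded* and $a_i\sim\pi_i$. The resulting law is $\mathbb P^\pi_\mu$.

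As in [12], the gate does not see the action that the world is about to write. Thus $\mu_i$ is the law of the counterfactual action at a demanded slot, and the cumulative divergence is

$$L_\mu:=\sum_{i\ge1}\gamma_i\,D_{\rm KL}(\mu_i\|\pi_i).$$

We allow $\rho_i\in\{0,1\}$ and do not require the gate to be computable.

### 3.1. The intervention posterior

Contexts and revealed actions are *evidence*. Let $\ell_i(p)$ be the product of the conditional probabilities that $\nu_p$ gives to the evidence tokens in $h_i$. The intervention posterior and its action rule [12, 13] are

$$w_i(p):=\frac{w(p)\ell_i(p)}{\sum_q w(q)\ell_i(q)},\qquad M_i:=\sum_p w_i(p)\,\nu_{p,i}.$$

The denominator is always positive, because some world has full support.

### 3.2. Rehearsals and immune gates

We need a condition on the gate that makes no reference to an agent. For this purpose we let the demonstrator write everything.

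**Definition 2 (Rehearsal).** The *rehearsal* of $\mu$, with law $\mathbb P^*_\mu$, proceeds as in Definition 1, except that $a_i\sim\mu_i$ on demanded slots too.

In a rehearsal the transcript has law $\mu$, and the gate only labels its slots. Since $L_\mu$ is a function of the history, it can be evaluated under either law.

**Definition 3 (Universal imitation).** An agent *imitates universally* under a gate if, for every world $\mu$, we have $L_\mu<\infty$ almost surely under both $\mathbb P^\pi_\mu$ and $\mathbb P^*_\mu$.

**Definition 4 (Immunity).** A *test* $b$ is a computable function assigning $b_i\in[0,1]$ to each transcript $x_1a_1\cdots a_{i-1}x_i$. Its *escape event* is

$$E_b:=\Big\{\sum_i b_i=\infty\ \text{ and }\ \sum_i(1-\gamma_i)b_i<\infty\Big\}.$$

A gate is *immune* if $\mathbb P^*_\nu(E_b)=0$ for every world $\nu$ and every test $b$.

### 3.3. Observations on the model

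**Why two laws?** The rehearsal requirement rules out succeeding by manipulating the gate. Consider a gate that demands every slot until one contains a nonzero token, and reveals all later slots. An agent that writes $1$ with probability at least one half soon stops being tested, whatever it has learned. Theorem 9 shows that the requirement makes no difference to the characterization when the gate does not read the transcript.

**Episodic gates.** Partition the slots into consecutive finite intervals, called episodes. An *episodic gate* tosses an independent fair coin for each episode and accordingly reveals or demands all of it. These gates are immune for every choice of lengths (Proposition 8). To meet the requirement $0<\rho_i<1$ of [12], one may also flip bit $i$ independently with probability $2^{-i}$. Almost surely this changes finitely many bits, so it affects neither immunity nor Proposition 1.

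## 4. Universal Imitation

### 4.1. Why the posterior is not enough

A mixture keeps acting on a false hypothesis for as long as that hypothesis goes untested. Long episodes make this expensive.

Let $\zeta$ be the world that always writes $0$. Let $\zeta^{(t)}$ differ from it only by writing $1$ in the slots $i\ge t$.

**Proposition 1 (Failure of the mixture).** *For every prior there is an episodic gate under which the agent $M$, in the world $\zeta$, almost surely has $L_\zeta=\infty$ and writes infinitely many wrong actions.*

*Proof.* If episode $j$ starts at slot $t_j$, give it length at least $c/w(\zeta^{(t_j)})$, for a fixed $c>0$. If this episode is demanded, then $\zeta^{(t_j)}$ has likelihood one throughout it. The posterior's denominator is at most one, so $M_i(1)\ge w(\zeta^{(t_j)})$ at each of its slots. Infinitely many episodes are demanded, and hence $\sum_i\gamma_iM_i(1)=\infty$. The claims follow from $-\log M_i(0)\ge M_i(1)$ and conditional Borel–Cantelli. □

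The usual description-length priors satisfy $w(\zeta^{(t)})\ge c/t^2$. For them the lengths $t_j^2$ suffice, so the gate is computable. The proof also applies to the semimeasure mixture of [12], on the event that this agent does not halt.

### 4.2. From immunity to behavioral convergence

Our agent selects an *anchor*, a hypothesis whose posterior weight has stayed large. On demanded slots it discounts hypotheses for disagreeing with the anchor. The anchor may be wrong for a long time, so the discount is capped. The cap is designed to stay small when revealed slots are frequent.

Fix $\varepsilon\in(0,1]$ and a sequence $p_1,p_2,\ldots$ containing every index infinitely often. Put

$$\psi(s):=\log(1+s)+2\log\big(1+\log(1+s)\big).$$

On $[0,\infty)$ this function is increasing and concave, with $\psi(0)=0$, $\psi(s)\le3s$, and $\int_0^\infty e^{-\psi(s)}ds=1$.

**Definition 5 (Anchored agent).** At history $h_i$, define the following quantities.

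- *Anchor.* Let $n_i$ be the least $n$ such that $w_j(p_n)\ge1/n$ for all $j\le i$. Put $\kappa_i:=\nu_{p_{n_i},i}$.
- *Dissent.* For each $p$, put $A_i(p):=\sum_{j<i}\gamma_j\,d(\nu_{p,j},\kappa_j)$.
- *Cap.* Put $u_i:=d(M_i,\kappa_i)$ and
$$G_i:=\sum_{j<i}(1-\gamma_j)u_j,\qquad c_i:=\frac{u_i}{(1+G_i)(1+G_i+u_i)},\qquad T_i:=\varepsilon\sum_{j<i}\gamma_jc_j .$$
- *Discount.* Put $\theta_i(p):=\exp\big(-\min\{A_i(p),\psi(T_i)\}\big)$.

The agent acts by

$$\pi_i:=\frac1{N_i}\sum_p w_i(p)\,\theta_i(p)\,\nu_{p,i},\qquad N_i:=\sum_p w_i(p)\,\theta_i(p). \tag{4}$$

The integer $n_i$ exists because an index with $w_i(p)>0$ had positive weight at all earlier slots. The agent never uses $\rho_i$. It also respects the first-person rule: no hypothesis is scored by the probability it gave to a sampled action of the agent.

In Lemmas 2–4 the gate is arbitrary, and probabilities refer to either $\mathbb P^\pi_\mu$ or $\mathbb P^*_\mu$. Under both laws, evidence tokens are drawn from $\mu$. Consequently each likelihood ratio

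$$R_i(p):=\ell_i(p)/\ell_i(\mu)$$

is a nonnegative supermartingale of mean at most one.

#### 4.2.1. The evidence budget

The first lemma is the usual mixture bound [4, 16], allowing for weights that decrease over time.

**Lemma 2 (Evidence budget).** *For every $n$,*

$$\mathbb E\sum_{i\le n}(1-\gamma_i)D_{\rm KL}(\mu_i\|\pi_i)\le C_\mu+\mathbb E\,\psi(T_{n+1}),\qquad \mathbb E\sum_{i\le n}(1-\gamma_i)D_{\rm KL}(\mu_i\|M_i)\le C_\mu .$$

*Proof.* Put $Z_i:=\sum_pw(p)R_i(p)\theta_i(p)$. Then $Z_i\ge w(\mu)\theta_i(\mu)\ge w(\mu)e^{-i}$ and $\mathbb EZ_i\le1$, so $\log Z_i$ is integrable. Discounts never increase, and the likelihood ratio of the next context has conditional mean at most one. Therefore

$$\mathbb E[Z_{i+1}\mid h_i,\gamma_i,a_i]\le
\begin{cases}Z_i\,\pi_i(a_i)/\mu_i(a_i),&\gamma_i=0,\\ Z_i,&\gamma_i=1.\end{cases}$$

Jensen's inequality gives

$$\mathbb E\log Z_{i+1}\le\mathbb E\log Z_i-\mathbb E\big[(1-\gamma_i)D_{\rm KL}(\mu_i\|\pi_i)\big].$$

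Sum over $i\le n$, and use $\mathbb E\log Z_1\le0$ and $\log Z_{n+1}\ge-C_\mu-\psi(T_{n+1})$. For the second claim, repeat the calculation with every $\theta_i(p)$ replaced by one. □

#### 4.2.2. Settling on an anchor

Let $D_i(p)$ be the sum, over the evidence positions in $h_i$, of the distance $d$ between the next-token distributions of $\mu$ and $\nu_p$. The subscript $\infty$ denotes the limit of a nondecreasing sequence.

**Lemma 3 (The anchor settles).** *Almost surely, $p_{n_i}$ is eventually equal to a fixed random index $k$, and*

$$\inf_iw_i(\mu)>0,\qquad\inf_iw_i(k)>0,\qquad D_\infty(k)<\infty,\qquad G_\infty<\infty .$$

*Proof.* We have $w_i(\mu)=w(\mu)/\sum_pw(p)R_i(p)$. The denominator is a nonnegative supermartingale, so $\inf_iw_i(\mu)>0$. Choose $n$ with $p_n=\mu$ and $1/n\le\inf_iw_i(\mu)$. The sequence $(n_i)$ is nondecreasing and bounded by $n$. It is therefore eventually constant, and the final anchor satisfies $\inf_iw_i(k)\ge1/n$.

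For each fixed $p$, the process $\sqrt{R_i(p)}\,e^{D_i(p)}$ is a nonnegative supermartingale. Indeed, an evidence token at distance $d$ multiplies it by a factor of conditional mean $(1-d)e^d\le1$. Almost surely, each of these countably many processes is bounded. Since $R_i(k)\ge w_i(k)w(\mu)/w(k)$ is bounded away from zero, $D_\infty(k)<\infty$.

Finally, (2) gives $u_i\le D_{\rm KL}(\mu_i\|M_i)+2d(\mu_i,\kappa_i)$. On revealed slots, the first term is summable by Lemma 2, and the second because $D_\infty(k)<\infty$. □

The final anchor thus agrees with the world on the evidence. Next we show that it agrees with the agent on all other tokens.

**Lemma 4 (The agent follows its anchor).** *Almost surely, $\sum_i\gamma_i\,d(\pi_i,\kappa_i)<\infty$.*

*Proof.* Write $\varphi:=e^{-\psi}$. Then

$$\theta_i(p)=\varphi(T_i)+\big(e^{-A_i(p)}-\varphi(T_i)\big)_+ .$$

This expresses (4) as a convex combination of $M_i$ and the $\nu_{p,i}$. By convexity,

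$$N_i\,d(\pi_i,\kappa_i)\le\varphi(T_i)\,u_i+\sum_pw_i(p)\,e^{-A_i(p)}\,d(\nu_{p,i},\kappa_i). \tag{5}$$

The dissent of the final anchor eventually stops growing. Hence $N_i\ge w_i(k)e^{-A_\infty(k)}$ is bounded away from zero. It remains to sum the two terms on the right of (5) over demanded slots.

For the first term, we have $\varepsilon\gamma_iu_i\le(2+G_\infty)^2(T_{i+1}-T_i)$. The increments of $T_i$ lie in $[0,1]$ and $\varphi$ decreases, so

$$\sum_i(T_{i+1}-T_i)\varphi(T_i)\le\int_0^\infty\varphi+\sum_i\big(\varphi(T_i)-\varphi(T_{i+1})\big)\le2 .$$

Since $G_\infty<\infty$, the first term is summable.

For the second term, put $V_i:=\sum_pw(p)R_i(p)e^{-A_i(p)}$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we get

$$\mathbb E[V_{i+1}\mid h_i,\gamma_i]\le V_i-\frac{\gamma_i}2\sum_pw(p)R_i(p)\,e^{-A_i(p)}\,d(\nu_{p,i},\kappa_i).$$

The subtracted terms have total expectation at most $\mathbb EV_1\le1$, so their sum is almost surely finite. The inequality $w_i(p)\le w(p)R_i(p)/w(\mu)$ completes the proof. □

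#### 4.2.3. Transferring null events

Immunity concerns rehearsals, whereas the agent operates in live runs. The next lemma connects them. It is a variant of the Hellinger criterion of Kabanov, Liptser and Shiryaev [10]. We include a proof because our two laws can have different supports on finite histories.

Let $P$ and $Q$ be laws on infinite histories. Suppose they are specified by conditional distributions $P_t,Q_t$ for the successive draws $x_1,\gamma_1,a_1,\ldots$, defined at every prefix. For a prefix $g$ consisting of complete rounds, let $Q^g$ be the law that starts with $g$ and continues with the rules of $Q$. Define $P^g$ likewise.

**Lemma 5 (Transfer of null events).** *If $Q^g(E)=0$ for every such prefix with $P(g)>0$, then*

$$P\Big(E\cap\Big\{\sum_td(P_t,Q_t)<\infty\Big\}\Big)=0 .$$

*Proof.* Fix $\delta\in(0,1)$. Let $F_n$ be the event that the distances $d(P_t,Q_t)$ after round $n$ sum to at most $\delta$. Let $g$ consist of $n$ rounds, with $P(g)>0$.

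Define a law $\widetilde Q$ as follows. It starts with $g$, uses $Q_t$ while the sum of distances since $g$, including the current draw, is at most $\delta$, and uses $P_t$ afterwards. This is well defined because each distance is determined before its draw. The laws $\widetilde Q$ and $Q^g$ agree on measurable subsets of $F_n$. Along every continuation of $g$, we have $\sum_td(P_t,\widetilde Q_t)\le\delta$.

We claim that if the distances over the next $m$ draws sum to at most $s$ on every path, then the joint laws of these draws have distance at most $s$. Use induction on $m$. If the first draw has distance $s_1$, the affinity $1-d$ of the joint laws is at least $(1-s_1)(1-(s-s_1))\ge1-s$, as claimed.

By (2), all finite-dimensional marginals of $P^g$ and $\widetilde Q$ are within $\sqrt{2\delta}$ in total variation. The same then holds for the full laws. Thus

$$P^g(E\cap F_n)\le Q^g(E\cap F_n)+\sqrt{2\delta}=\sqrt{2\delta}.$$

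Averaging over $g$ gives $P(E\cap F_n)\le\sqrt{2\delta}$. The events $F_n$ increase, and their union contains $\{\sum_td(P_t,Q_t)<\infty\}$. Let $n\to\infty$ and then $\delta\to0$. □

#### 4.2.4. The characterization

By Lemmas 3 and 4, the live run in the true world is at summable distance from the rehearsal of the *anchor*. We apply immunity to that rehearsal.

**Theorem 6 (Universal imitation).** *For every gate, the following are equivalent.*

*(a) The gate is immune.*

*(b) The anchored agent imitates universally.*

*(c) Some agent imitates universally.*

*Moreover, if $\rho_i\le r(1-\rho_i)$ almost surely for all $i$ in the live run of the anchored agent in a world $\mu$, then*

$$\mathbb E^\pi_\mu[L_\mu]\le r\big(C_\mu+\psi(\varepsilon r)\big). \tag{6}$$

*Proof.* **(a) implies (b).** Fix $\mu$. For each $p$, consider the test $b_i:=d(\mu_i,\nu_{p,i})$, and call its escape event $E_p$. We first show that, under both laws,

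$$\mathbb P\big(E_p\cap\{k=p\}\big)=0 . \tag{7}$$

For $\mathbb P^*_\mu$, this follows directly from immunity.

For the live run, apply Lemma 5 with $P=\mathbb P^\pi_\mu$ and $Q=\mathbb P^*_{\nu_p}$. Let $g$ have positive $P$-probability. Let $\nu$ be the world that first writes the tokens of $g$ with certainty and then continues as $\nu_p$. The gate bits of $g$ have positive conditional probabilities, so $\mathbb P^*_\nu(g)>0$. Also $Q^g=\mathbb P^*_\nu(\cdot\mid g)$. Immunity therefore gives $Q^g(E_p)=0$.

On $\{k=p\}$, the distances $d(P_t,Q_t)$ are almost surely summable. Evidence tokens contribute $D_\infty(k)<\infty$, gate draws contribute nothing, and demanded slots contribute a finite amount by Lemma 4. This proves (7).

Since $D_\infty(k)<\infty$, the series $\sum_i(1-\gamma_i)d(\mu_i,\nu_{k,i})$ converges. Taking the union of (7) over $p$, we conclude that under both laws

$$\sum_id(\mu_i,\kappa_i)<\infty\quad\text{almost surely}.$$

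This has two consequences. First, Lemma 4 and (2) give $\sum_i\gamma_id(\mu_i,\pi_i)<\infty$. Second, $A_\infty(\mu)<\infty$. Since $N_i\le1$, equation (4) then yields

$$\pi_i\ge\lambda\mu_i\ \text{ for all } i,\qquad\lambda:=e^{-A_\infty(\mu)}\inf_jw_j(\mu)>0 .$$

Inequality (3) now gives $L_\mu<\infty$.

**(b) implies (c)** is immediate.

**(c) implies (a).** Let $\pi$ be any agent that imitates universally. Suppose that $\mathbb P^*_\nu(E_b)>0$ for some world $\nu$ and test $b$.

We construct a world $\nu'$ with the same context rule as $\nu$. At slot $i$, effectively choose $a\in\{0,1\}$ with $\nu_i(a)\le2/3$. Let $\delta_a$ be the point mass at $a$, and consider $(1-t)\nu_i+t\delta_a$ for $t\in[0,1/2]$. Its distance from $\nu_i$ is continuous in $t$ and vanishes at $t=0$. At $t=1/2$ the total variation is at least $1/6$, so the distance is at least $1/72$. A search therefore finds a rational $t$ whose distribution, which we take as $\nu'_i$, satisfies

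$$\nu'_i\ge\tfrac12\nu_i,\qquad\big|d(\nu_i,\nu'_i)-b_i/72\big|<2^{-i}. \tag{8}$$

Put $P:=\mathbb P^*_\nu$, $Q:=\mathbb P^\pi_{\nu'}$ and $E:=E_b\cap\{L_\nu<\infty\}$. Then $P(E)>0$. On $E$ we have

$$\sum_i\gamma_id(\nu_i,\pi_i)<\infty,\qquad\sum_i(1-\gamma_i)d(\nu_i,\nu'_i)<\infty,\qquad\sum_i\gamma_id(\nu_i,\nu'_i)=\infty .$$

The first two relations say that $\sum_td(P_t,Q_t)<\infty$ on $E$. The first and third, together with (2), give $L_{\nu'}=\infty$ on $E$. Hence $Q(E)=0$.

Every prefix $g$ with $P(g)>0$ also has $Q(g)>0$. At revealed slots this follows from (8). At demanded slots it follows because $L_\nu<\infty$ holds $P$-almost surely, which forces the support of $\pi_i$ to contain that of $\nu_i$. Thus $Q^g(E)=0$ for all these prefixes. Lemma 5 gives $P(E)=0$, a contradiction.

**The bound (6).** For nonnegative $\Delta_i$ determined by $h_i$, conditioning on $h_i$ gives the transfer inequality of [12, Lemma 1]:

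$$\mathbb E\sum_i\gamma_i\Delta_i\le r\,\mathbb E\sum_i(1-\gamma_i)\Delta_i .$$

We use it twice. By construction,

$$(1-\gamma_i)c_i=\frac1{1+G_i}-\frac1{1+G_{i+1}},$$

so $\sum_i(1-\gamma_i)c_i\le1$. Taking $\Delta_i=c_i$ gives $\mathbb ET_\infty\le\varepsilon r$, and concavity gives $\mathbb E\psi(T_\infty)\le\psi(\varepsilon r)$. Taking $\Delta_i=D_{\rm KL}(\mu_i\|\pi_i)$ and applying Lemma 2 yields (6). □

**Comparison with (1).** The extra term in (6) is independent of $\mu$ and vanishes as $\varepsilon\to0$. It can also be absorbed. The prior of [12] spends positive weight on generators that stop, so the worlds have total weight $\bar w<1$. In Lemma 2 we then have $\mathbb E\log Z_1\le\log\bar w$, which replaces $C_\mu$ by $C_\mu+\log\bar w$. (The plain mixture over worlds gains the same constant.) Given $r_0$, choose $\varepsilon$ with $3\varepsilon r_0\le-\log\bar w$. The anchored agent then satisfies (1) for all worlds and all $r\le r_0$.

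#### 4.2.5. Finite mistakes

**Corollary 7 (Finite mistakes).** *Under an immune gate, the following hold almost surely in every live run of the anchored agent. For each $\eta>0$, only finitely many demanded slots have $\mathrm{TV}(\mu_i,\pi_i)>\eta$. If the targets $\mu_i$ are point masses, the agent writes only finitely many wrong actions.*

*Proof.* By (2), the number of slots of the first kind is at most $L_\mu/\eta^2$. If $\mu_i=\delta_a$, the agent errs with conditional probability $1-\pi_i(a)\le D_{\rm KL}(\mu_i\|\pi_i)$. Conditional Borel–Cantelli gives the second claim. □

### 4.3. Which gates are immune?

The hypothesis of (1) bounds the odds one step ahead. For immunity it is enough to bound them in the distant future. For a fixed infinite transcript $z$, let $\Gamma_z$ be the law of the bits that the gate draws while reading $z$.

**Proposition 8 (Long-range odds).** *Suppose that for every $z$ there is $q>0$ such that*

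$$\liminf_{i\to\infty}\Gamma_z(\gamma_i=0\mid\sigma)\ge q$$

*for every finite initial bit string $\sigma$ of positive probability. Then the gate is immune.*

*Proof.* In a rehearsal, the conditional law of the bits given the transcript $z$ is $\Gamma_z$. Fix $z$, so that the $b_i$ are constants, and assume $\sum_ib_i=\infty$. For large $n$, put

$$X_n:=\frac{\sum_{i\le n}(1-\gamma_i)b_i}{\sum_{i\le n}b_i}\in[0,1].$$

Then $\liminf_n\mathbb E[X_n\mid\sigma]\ge q$. By the reverse Fatou lemma, $\mathbb E[\limsup_nX_n\mid\sigma]\ge q$. The event $\{\sum_i(1-\gamma_i)b_i=\infty\}$ contains $\{\limsup_nX_n>0\}$, so it has conditional probability at least $q$ given every $\sigma$. By Lévy's zero–one law, it has probability one. □

This covers gates with odds bounded at all histories, and episodic gates with arbitrary lengths. It also covers every stationary mixing bit process that reveals with positive probability. With rapidly growing episodes, the fraction of revealed slots has limit inferior zero.

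Call a gate *exogenous* if $\rho_i$ depends only on earlier gate bits. Its set of demanded slots $S:=\{i:\gamma_i=1\}$ can then be drawn in advance. For such gates, immunity is a randomized form of Post's notion of an immune set [14].

**Theorem 9 (Exogenous gates).** *For an exogenous gate, the following are equivalent.*

*(a) The gate is immune.*

*(b) Some agent has $L_\mu<\infty$ almost surely in its live run in every world $\mu$.*

*(c) No probabilistic Turing machine, with coins independent of the gate, enumerates an infinite subset of $S$ with positive probability.*

*If (c) fails, there are two worlds with deterministic targets such that every agent fails in at least one of them, even if it is told $S$ in advance.*

*Proof.* Theorem 6 shows that (a) implies (b).

**(c) implies (a).** Suppose $\mathbb P^*_\nu(E_b)>0$. A machine can sample a transcript from $\nu$ and output each $i$ with probability $b_i$, using fresh coins. By the two Borel–Cantelli lemmas, almost surely on $E_b$ it outputs infinitely many indices, of which only finitely many lie outside $S$. Suppressing the outputs below a sufficiently large constant gives a machine that violates (c).

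**(b) implies (c).** Suppose a machine enumerates an infinite subset of $S$ on an event $E$ of probability $\delta>0$. A world cannot wait indefinitely for an output, so we first impose deadlines.

Let $I_n$ be the event that the machine has at least $n$ distinct outputs, and let $I:=\bigcap_nI_n$. Fix a rational $\alpha$ with $\Pr(I)-\delta/4<\alpha<\Pr(I)$. By simulating the machine on all finite coin strings, compute increasing times $t_n$ such that

$$J_n:=\{\text{at least $n$ distinct outputs appear within $t_n$ steps}\}$$

has probability greater than $\alpha$. For large $n$,

$$\Pr(I\setminus J_n)\le\Pr(I_n)-\alpha<\delta/2,$$

and so $\Pr(E\cap J_n)>\delta/2$. Hence, with probability at least $\delta/2$, the event $E$ occurs together with infinitely many $J_n$.

Set $x_i:=1$ if $i$ is output within $t_i$ steps, and $x_i:=0$ otherwise. On $J_n$, some $i\ge n$ has $x_i=1$. Thus, with probability at least $\delta/2$, the set $\{i:x_i=1\}$ is an infinite subset of $S$.

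Each $(x_1,\ldots,x_i)$ depends on at most $t_i$ coins. Its probabilities are exactly computable rationals, and they define a computable context rule, which we extend by writing $0$ after null prefixes. Consider two worlds $\mu$ and $\mu'$ that use this rule and ignore earlier actions. Let $\mu$ write $a_i=0$ and let $\mu'$ write $a_i=x_i$.

Run any agent in both worlds with the same contexts, gate bits and sampling randomness. On the event just described, the worlds agree at every revealed slot, so the two histories coincide. Each slot with $x_i=1$ adds

$$-\log\pi_i(0)-\log\pi_i(1)\ge2\log2 \tag{9}$$

to $L_\mu+L_{\mu'}$. The divergence is therefore infinite with positive probability in at least one of the worlds. Giving $S$ to the agent does not affect the coupling. □

**Corollary 10 (Vanishing and deterministic supervision).**

*(i) There is an immune gate with independent bits, $0<\rho_i<1$, and $\rho_i\to1$. No such gate is computable.*

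*(ii) The immune deterministic gates, viewed as fixed bit sequences, form a comeager subset of $\{0,1\}^{\mathbb N}$.*

*Proof.* (i) List the probabilistic machines as $U_1,U_2,\ldots$. Starting from $m_0=0$, choose $m_j>m_{j-1}$ so large that, for each $l\le j$, the following event has probability at most $2^{-j}$: the output of $U_l$ is infinite but has fewer than $j^2$ elements in $(m_{j-1},m_j]$. Reveal each slot of this interval independently with probability $1/(j+1)$. For every $j\ge l$, the probability that $U_l$ enumerates an infinite subset of $S$ is at most

$$2^{-j}+\Big(1-\frac1{j+1}\Big)^{j^2}.$$

This tends to zero, so Theorem 9 gives immunity.

If instead $(\rho_i)$ is computable and tends to one, a machine can list $i_1<i_2<\cdots$ with $1-\rho_{i_j}<4^{-j}$. All these slots are demanded with probability at least $2/3$, so the gate is not immune.

(ii) For a machine $U$ and a bit sequence $\gamma$, let $f_U(\gamma)$ be the probability that $U$ enumerates an infinite subset of $S$. It is the infimum over $n$ of the probability that the output is infinite and all its elements up to $n$ lie in $S$. Each of these probabilities depends on only $n$ bits, so the sets $\{f_U\ge1/m\}$ are closed. They have empty interior because $f_U$ vanishes when $S$ is finite. By Theorem 9, their countable union is the set of non-immune sequences. □

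### 4.4. The price of universality

Theorem 6 differs from (1) in two respects. Its general conclusion holds almost surely, and its bounded-odds conclusion has an extra term. Both differences are unavoidable.

**Proposition 11 (Sharpness).**

*(i) Under the episodic gate with lengths $2,4,8,\ldots$, every agent has $\mathbb E^\pi_\mu[L_\mu]=\infty$ in some world.*

*(ii) Suppose a single agent has almost surely finite divergence in all live runs under immune gates. Suppose also that $\mathbb E^\pi_\mu[L_\mu]\le r(C_\mu+f(r))$ for all worlds, all $r$, and all gates with odds at most $r$. Then*

$$\liminf_{r\to\infty}\frac{f(r)}{\log r}\ge1 .$$

*Proof.* (i) Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and let $x_i=1$ exactly on episode $J$. This context rule is computable. Define $\mu$ and $\mu'$ from it as in the proof of Theorem 9. Independently of $J$, that episode is demanded with probability $1/2$. In that case (9) gives $L_\mu+L_{\mu'}\ge2^{J+1}\log2$. The sum therefore has infinite expectation.

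(ii) Fix $\delta\in(0,1)$. For integers $B\ge1$, let $F_B$ be the set of deterministic gates under which $\mathbb P^\pi_\zeta(L_\zeta\le B)\ge1-\delta$. Each $F_B$ is closed, since this probability is the infimum of the corresponding probabilities for partial sums. By Corollary 10(ii), $\bigcup_BF_B$ is comeager. Baire's theorem then shows that some $F_B$ contains all extensions of a finite string $\sigma$. Put $m:=|\sigma|$ and $\mu:=\zeta^{(m+1)}$.

Let $r\ge B$ and $\rho:=r/(1+r)$. Use independent gate bits, with $\rho_i=\rho\sigma_i$ for $i\le m$ and $\rho_i=\rho$ afterwards. The odds are at most $r$, and the bits begin with $\sigma$ with probability at least $\rho^m$. Let $K$ be the number of consecutive demanded slots immediately after slot $m$. It is independent of the first $m$ bits and has mean $r$.

Condition on the prefix $\sigma$ and on $K=n\ge1$. Through slot $m+n$, the history has the same law as in the world $\zeta$ under the gate $\sigma1^\infty\in F_B$. With probability at least $1-\delta$, we therefore have

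$$\sum_{i=m+1}^{m+n}\pi_i(1)\le\sum_{i=m+1}^{m+n}-\log\pi_i(0)\le B .$$

The target of $\mu$ on these slots is $1$. By the inequality of arithmetic and geometric means, $L_\mu\ge n\log(n/B)$ on this event. Since $L_\mu\ge0$ and $s\mapsto s\log(s/B)$ is convex,

$$\mathbb E^\pi_\mu[L_\mu]\ge\rho^m(1-\delta)\,r\log(r/B).$$

Hence $f(r)\ge\rho^m(1-\delta)\log(r/B)-C_\mu$. Here $m$, $B$ and $\mu$ do not depend on $r$. Let $r\to\infty$ and then $\delta\to0$. □

For fixed $\varepsilon$ we have $\psi(\varepsilon r)/\log r\to1$, so (6) attains this lower bound.

## 5. Discussion

**Whose uncertainty matters.** The agent may know that it is acting alone, as it does under an episodic gate. What matters is that no computable world can confine an infinite amount of disagreement to the demanded slots. The assumption that worlds do not read the gate bits is essential here. Otherwise two worlds could differ only on the later slots of demanded episodes, and no evidence would separate them.

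**Beliefs and actions.** The intervention posterior remains the agent's record of the evidence. Proposition 1 concerns the further step of acting by probability matching, which pays for each untested doubt again at every slot. The discount limits how much an untested doubt can affect behavior. The cap limits the cost of this commitment when the doubt turns out to be justified.

**What this does not claim.** For general immune gates we give no convergence rate. The agent is an incomputable idealization, as is the universal mixture. The world must belong to the hypothesis class, and the gate may not inspect the action it is about to conceal. Finite divergence also says nothing about the harm caused by an individual mistake.

## 6. Related work

**Imitation under interventions.** The closest work is Ortega [12]. The gate, the counterfactual target, the divergence criterion and the transfer inequality all come from that paper. The intervention posterior goes back to Ortega and Braun [13]. We add the capped discount, the characterization of gates, and the lower bounds.

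**Imitators that ask for help.** Cohen, Hutter and Nanda [5] treat countable classes of demonstrators in environments without resets. Their imitator chooses when to query and, conditional on a high-probability event, has summable cubed errors. Their fairness condition corresponds to our assumption that worlds do not read gate bits. Sekhari, Sridharan, Sun and Wu [15] bound regret and queries for actively querying imitators. In our setting the agent must accept the schedule it is given.

**Prediction with countable classes.** Lemma 2 follows Solomonoff's argument [16]. The anchor adapts Gold's identification by enumeration [7]. Hutter's analysis of minimum description length prediction [9] uses the principle that hypotheses with nonvanishing likelihood ratio merge with the truth. Lemmas 3 and 5 draw on this principle and on [10]. Universal prediction of selected bits [1, 11] assumes that only part of a sequence is regular, while every bit is eventually observed. Garrabrant, Soares and Taylor [6] allow unbounded feedback delays and obtain asymptotic convergence on outcomes that are eventually revealed. Our agent is judged only on targets that are never revealed.

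**Minimal assumptions.** The aim of finding one rule that succeeds whenever any rule does is Hanneke's optimistic universality [8]; see also Blanchard [3]. Those works characterize input processes that permit vanishing average loss. We characterize supervision schedules that permit finite total divergence. Immune sets are due to Post [14]. Condition (c) of Theorem 9 is a negligibility condition of the kind studied in algorithmic randomness [2], where fixing a rational approximation to a success probability is a standard device.

## 7. Conclusion

Universal imitation is possible exactly under immune gates. One agent succeeds under all of them by making a capped commitment to an unrefuted hypothesis. This extends the finite-divergence and finite-mistake guarantees, in their almost sure form, to arbitrarily long episodes and to suitable vanishing or deterministic schedules. Under bounded odds, the cost of this generality is additive, independent of the world, and asymptotically as small as possible.
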